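# How Much Tail to Cut: Differentially Private Optimization without a Tail Model via Self-Consistent Clipping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private optimizers clip their largest per-sample gradients. Existing analyses usually calibrate this step to a tail model, such as a sub-Weibull bound, that must be known and must hold throughout training. We ask what can be guaranteed without one. Call a point $m$-stationary if its first-order residual for the empirical risk is at most $2/n$ times the sum of the $m$ largest per-sample gradient norms *at that point*, plus a tolerance. We study smooth losses on a compact convex subset of $\mathbb R^d$. The smoothness, a crude gradient bound and the tolerance enter only through one logarithm $J$.

We determine the least $m$ attainable under $(\varepsilon,\delta)$-differential privacy, for $\varepsilon\le1$ and $\delta=o(1/n)$. For convex losses it is $\min\{n,\sqrt d/\varepsilon\}$, up to factors polynomial in $J$ and $\log(1/\delta)$. For non-convex losses it is $\Theta(\min\{n,dJ/\varepsilon\})$, provided $d\ge6$ and $J\ge C\log(nd)$. The non-convex upper bound takes exponential time and is purely private. The lower bound holds against all algorithms, so approximate privacy gains nothing here. It rests on a linear-in-$d$ lower bound for privately solving variational inequalities with bounded Lipschitz vector fields. The hard losses have very large gradients away from the released points, so the non-convex rate under uniform tail bounds is not settled here.

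## 1 Introduction

Differentially private stochastic gradient descent (DPSGD) [1] limits the influence of each record by clipping its gradient. When gradients are heavy-tailed, a low threshold discards signal and a high one calls for more noise.

A substantial literature resolves this trade-off by assuming a tail model [5, 10, 17, 18, 19]. Sha et al. [23] assume sub-Weibull gradient noise and split the samples into a body and a tail, which are clipped separately. Their thresholds depend on the tail index and scale, and the tail proportion $p$ is tuned by hand. They point out that these quantities are rarely available in private training.

This raises a question that needs no model: **what proportion of the gradients must a private optimizer give up as tail?** For a single mean, the answer is about $\sqrt d/(n\varepsilon)$ [15]. Optimization adds two difficulties. First, the right threshold depends on the gradients at the solution, while the solution depends on the threshold. Second, an average of clipped gradients need not be the gradient of any function [24].

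We answer the question for both convex and non-convex losses. Below, $m=pn$, and $J$ is the logarithmic precision parameter of Section 2.3. All guarantees concern the empirical risk.

- **Convex losses.** We attain $m=\tilde O(\sqrt d/\varepsilon)$ by solving $O(J^2\log J)$ strongly convex programs (Theorem 4.1). This is optimal up to polylogarithmic factors. One algorithm thus covers every moment and sub-Weibull class, and the tail condition is needed only at its output.
- **Non-convex losses.** An exponential-time, purely private algorithm attains $m=O(dJ/\varepsilon)$ (Theorem 4.2). No $(\varepsilon,\delta)$-private algorithm improves on $\min\{n,dJ/\varepsilon\}$ by more than a constant when $d\ge6$, $\delta\le1/(400n)$ and $J\ge C\log(nd)$ (Theorem 5.2). This is our main result.
- **Variational inequalities.** For uniformly bounded, $O(1)$-Lipschitz vector fields on a domain of diameter $O(\sqrt d)$, and the same $\delta$, the private residual is $\Omega(\min\{1,d/(n\varepsilon)\})$. This is tight up to one logarithm (Theorem 5.1).

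Appendix A compares these results with earlier ones.

## 2 Preliminaries

### 2.1 Differentially Private Optimization

Let $S=(z_1,\dots,z_n)$ with $n\ge2$, and let $W\subset\mathbb R^d$ be compact and convex with diameter at most $D$. Write
$$L_S(w)=\frac1n\sum_i\ell(w,z_i),\qquad g_i(w)=\nabla\ell(w,z_i).$$
Norms are Euclidean, $\Pi_W$ is the projection onto $W$, and $\operatorname{clip}(u)=u/\max(1,\|u\|)$. The letters $C,C_i,c_i$ denote positive absolute constants.

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(S)\in E)\le e^\varepsilon\,\mathbb P(M(S')\in E)+\delta$ for all events $E$ and all $S,S'$ differing in one record. We assume $\varepsilon\le1$ and $\delta\le1/e$, and use three standard facts.

- **(F1) Gaussian composition [9].** Answer at most $R$ adaptive queries, adding Gaussian noise with standard deviation $\sigma$ times the $\ell_2$ sensitivity. For $\sigma=2\sqrt{R\log(1/\delta)}/\varepsilon$, the transcript is $(\varepsilon,\delta)$-DP.
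- **(F2) Exponential mechanism [20].** Given a finite set $Y$ and a score of sensitivity $\Delta$, an $(\varepsilon,0)$-DP algorithm returns, with probability $1-\gamma$, an element whose score is within $(2\Delta/\varepsilon)\log(|Y|/\gamma)$ of the minimum.
- **(F3) Group privacy.** If $S,S'$ differ in $s\le1/\varepsilon$ records, then $\mathbb P(M(S)\in E)\le e\,\mathbb P(M(S')\in E)+es\delta$.

### 2.2 Stationarity up to the Tail

Let $N_W(w)=\{\nu:\langle\nu,u-w\rangle\le0\text{ for all }u\in W\}$ be the normal cone. The residual at $w\in W$ is
$$\operatorname{res}(w)=\min_{\nu\in N_W(w)}\Big\|\frac1n\sum_ig_i(w)+\nu\Big\|.$$
At interior points it equals $\|\nabla L_S(w)\|$. For arbitrary vector fields $g_i$, it is the residual of the associated variational inequality.

Let $\operatorname{Top}_m(w)$ be the sum of the $\min(m,n)$ largest values of $\|g_i(w)\|$.

**Definition 2.1.** A point $w\in W$ is *$(m,\tau)$-stationary* if
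$$\operatorname{res}(w)\le\frac2n\operatorname{Top}_m(w)+\tau.$$

Every point qualifies when $m\ge n/2$, so our upper-bound proofs assume $m<n/2$.

### 2.3 Assumptions

**Assumption 2.2 (Finite precision).** Each $\ell(\cdot,z)$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$, of norm at most $\beta D$ on $W$.

We fix a tolerance $0<\tau\le\beta D/n$ and put
$$J=\lceil\log_2(4\beta D/\tau)\rceil.$$
Our bounds depend on $\beta$, $D$ and $\tau$ only through $J$. Hence $\beta$ may be a gross overestimate and $\tau$ may be negligible. The notation $\tilde O$ hides factors polynomial in $J$ and $\log(1/\delta)$.

## 3 Motivation and Rationale

### 3.1 Recovering Model-Based Guarantees

Definition 2.1 yields the familiar heavy-tailed rates from conditions at a single point.

**Proposition 3.1.** *Let $w$ be $(m,\tau)$-stationary and $p=m/n\le1/4$.*

1. *If $\frac1n\sum_i\|g_i(w)\|^q\le G_q^q$ for some $q>1$, then $\operatorname{res}(w)\le2G_q\,p^{1-1/q}+\tau$.*
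2. *Suppose the gradient noise at $w$ is sub-Weibull, meaning $\frac1n\sum_i\exp\big((\|g_i(w)-\nabla L_S(w)\|/K)^{1/\theta}\big)\le2$. Then*
$$\operatorname{res}(w)\le2pK\big(\theta+\log(2/p)\big)^\theta+2p\|\nabla L_S(w)\|+\tau.$$
*At interior points, the middle term can be removed by doubling the others.*
3. *If $L_S$ is convex, then $L_S(w)-\min_WL_S\le D\operatorname{res}(w)$.*

The proof is in Appendix B. The algorithm producing $w$ need not know $q$, $G_q$, $\theta$ or $K$.

### 3.2 Motivation: Clipping as a Fixed-Point Problem

Suppose the gradients clipped at $c$ nearly cancel at $w$, leaving an error of order $cm/n$. Suppose also that about $m$ gradients at $w$ have norm comparable to $c$ or larger. Then both this error and the clipping bias are $O(\operatorname{Top}_m(w)/n)$. We call such a pair $(w,c)$ *self-consistent*.

Brouwer's theorem supplies a self-consistent pair, unless $c$ can be lowered all the way to $\tau$. The issue is the cost of finding one privately. With convexity, only a one-dimensional search is needed on top of convex optimization. Without it, we meet the full difficulty of Brouwer's problem.

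## 4 Self-Consistent Clipping

### 4.1 Idea: Bisect the Solver

Clipping can destroy convexity, so for convex losses we use a Lipschitz extension, as in [7, 18]:
$$\ell^c(w,z)=\min_{y\in\mathbb R^d}\Big\{\ell(y,z)+\frac\beta2\operatorname{dist}(y,W)^2+c\|w-y\|\Big\},\qquad L^c=\frac1n\sum_i\ell^c(\cdot,z_i).$$
For fixed $c$, recursive regularization [2, 4] privately finds a point where $L^c$ has small residual.

Searching over $c$ alone is not enough. Two runs with nearly equal thresholds may end far apart, one clipping almost everything and the other almost nothing. Nor can we bisect between their outputs, because the set of points with small residual is not convex.

However, the acceptable results of each *stage* of the solver form a ball. We therefore bisect the two runs stage by stage until they nearly coincide.

### 4.2 Overview

Fix $x_0\in W$ and let $\lambda_j=2^j\tau/(2D)$, so that $\lambda_J\ge2\beta$. A *chain* consists of a threshold $c$ and anchors $x_1,\dots,x_{J+1}\in\mathbb R^d$. Its *endpoint* is $\Pi_W(x_{J+1})$. For $0\le j\le J$, define
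$$F_j(w)=L^c(w)+\frac{\lambda_0}2\|w-x_0\|^2+\sum_{i=1}^j\frac{\lambda_{i-1}}2\|w-x_i\|^2,\qquad y_j=\arg\min_WF_j.$$
The function $F_j$ is $\lambda_j$-strongly convex. The *target* of $x_{j+1}$ is $b_j=y_j$ for $j<J$, and
$$b_J=y_J-\nabla F_J(y_J)/(2\lambda_J).$$

Set
$$B_0=\lceil\log_2(16n^2(J+1)^3)\rceil,\qquad B=\lceil\log_2(8(J+1))\rceil,\qquad R=(J+2)(1+B_0+JB).$$
Take $\sigma$ from (F1), and let
$$\kappa=\frac{4\sigma}n\Big(\sqrt d+\sqrt{2\log(2R/\delta)}\Big),\qquad m=\lceil32(2J+3)\kappa n\rceil.\tag{1}$$

**Algorithm 1: Self-consistent clipping for convex losses**

*Function* Complete$(c,x_1,\dots,x_j)$:

- For $i=j,\dots,J$, draw $x_{i+1}\sim\mathcal N\big(b_i,(4c\sigma/(n\lambda_i))^2I\big)$.
- Count the gradients of norm above $c/2$ at the endpoint, and add $\mathcal N(0,\sigma^2)$.
- Return the chain, labelled *high* if the noisy count exceeds $m/2$ and *low* otherwise.

*Main procedure:*

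1. Run Complete$(\tau)$. If the chain is low, output its endpoint. Otherwise call it High.
2. Let Low be the chain with threshold $2n\beta D$ and all anchors equal to $x_0$.
3. Repeat $B_0$ times: run Complete on the geometric mean of the two thresholds, and let the result replace High or Low according to its label. Then give High the threshold of Low.
4. For $j=1,\dots,J$:
   - Repeat $B$ times: append the midpoint of the two $j$-th anchors to the shared prefix, run Complete, and replace High or Low according to the label.
   - Give High the $j$-th anchor of Low.
5. Output the endpoint of Low.

### 4.3 Guarantee for Convex Losses

**Theorem 4.1 (Convex losses).** *Let the losses be convex and satisfy Assumption 2.2, and let $\delta>0$. Algorithm 1 is $(\varepsilon,\delta)$-DP and solves $O(J^2\log J)$ strongly convex programs. On every dataset, with probability at least $1-\delta$, its output is $(m,\tau)$-stationary with*
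$$m=O\Big(\frac{J^2\sqrt{\log J}}\varepsilon\sqrt{\big(d+\log(J/\delta)\big)\log(1/\delta)}\Big).$$

*Proof Sketch.* Midpoints of accurate anchors are accurate, and each overwrite barely moves the later targets. At the end, the two endpoints have nearly equal per-sample gradients. The low label bounds the clipping bias. The high label shows that $c$ is at most a constant times $\operatorname{Top}_m/m$. Appendix C gives the full proof. □

### 4.4 Guarantee for Non-convex Losses

**Theorem 4.2 (Arbitrary losses).** *Under Assumption 2.2, there is an $(\varepsilon,0)$-DP algorithm whose output is $(m,\tau)$-stationary with probability at least $1-\gamma$ on every dataset, where*
$$m=O\big((dJ+\log(1/\gamma))/\varepsilon\big).$$
*It examines $2^{O(dJ)}$ candidates. The same holds for arbitrary $\beta$-Lipschitz vector fields $g_i$ of norm at most $\beta D$ on $W$.*

*Proof Sketch.* We score pairs $(w,c)$ by their failure to be self-consistent. The score has constant sensitivity however large the gradients are, and Brouwer's theorem gives a pair of score zero. Then (F2) applies on a net. Appendix D gives the full proof. □

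## 5 Lower Bounds

### 5.1 Convex Losses

Consider linear losses with unit gradients on the unit ball, and let $\delta=o(1/n)$. Bassily, Smith and Thakurta [7] show that every $(\varepsilon,\delta)$-DP algorithm has excess empirical risk $\Omega(\min\{1,\sqrt d/(n\varepsilon)\})$ on some dataset with probability at least $1/3$.

Take $\beta D=1$, so that $\tau\le1/n$. By Proposition 3.1(3), whose proof needs no restriction on $p$, an $(m,\tau)$-stationary point has excess risk at most $(4m+2)/n$. Hence success probability above $2/3$ requires $m=\Omega(\min\{n,\sqrt d/\varepsilon\})$.

### 5.2 Vector Fields

**Theorem 5.1 (Private variational inequalities).** *Let $k\ge1$ and $\Lambda\ge2$ be integers, let $d=4k+2$, and let $W$ be a product of $2k+1$ unit discs. Suppose $\delta\le1/(400n)$. There is a distribution over datasets of $n$ vector fields, each of norm at most $2$ and $C\Lambda$-Lipschitz, on which every $(\varepsilon,\delta)$-DP algorithm outputs, with probability at least $9/10$, a point $w$ with*
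$$\operatorname{res}(w)\ge c_0\min\Big\{1,\frac{d\log\Lambda}{n\varepsilon}\Big\}.$$

Theorem 4.2 gives residual $O(d\log(nd\Lambda)/(n\varepsilon))$ on this class.

*Proof Sketch.* Each of $r$ groups of records holds one symbol of a secret word $x$. The groups share a planar direction field with a single vortex, whose position encodes $x$. Each group's copy is erased along the rows and columns that encode words containing its symbol. The average is therefore small only at points that reveal most symbols.

The difficulty is that the shared field could show every group where the vortex is. Its position could then be released privately. We prevent this by multiplying the field by a random phase. Moving the vortex along an erased path is equivalent to shifting one coefficient of that phase. As a result, any $r-1$ groups together know almost nothing about the remaining symbol.

The planar fields have Lipschitz constant $e^{O(r)}$. We fold them into dimension $O(r/\log\Lambda)$ by repeated angle multiplication. Appendix E gives the full proof. □

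### 5.3 Non-convex Losses

Heavy tails let gradients imitate arbitrary vector fields. This transfers the bound to minimization, even if every gradient along the released trajectory is bounded.

**Theorem 5.2 (Non-convex losses).** *Let $d\ge6$, $T\ge1$, $\delta\le1/(400n)$ and $\beta D/\tau\ge C(ndT)^{10}$. There are a domain $W$, a number $G>0$ and a distribution over datasets satisfying Assumption 2.2 with the following property. For every $(\varepsilon,\delta)$-DP algorithm releasing $w_1,\dots,w_T\in W$, with probability at least $4/5$,*
$$\max_{i,t}\|g_i(w_t)\|\le G\qquad\text{and}\qquad\operatorname{res}(w_T)\ge c_0G\min\Big\{1,\frac{dJ}{n\varepsilon}\Big\}+\tau.$$
*In particular, returning an $(m,\tau)$-stationary point with probability above $1/5$ requires $m=\Omega(\min\{n,dJ/\varepsilon\})$.*

*Proof Sketch.* We integrate each field linearly inside the cells of a fine, randomly shifted grid, and reset the loss across thin walls. A private algorithm is unlikely to hit any wall. Appendix F gives the full proof. □

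Theorems 4.2 and 5.2 thus match up to constants. The lower bound is not specific to $\operatorname{Top}_m$: it applies to any guarantee expressed through the gradient norms at the released points.

## 6 Related Work

**Heavy-tailed private optimization.** For convex losses with a known $q$-th moment bound, the optimal privacy term is of order $(\sqrt d/(n\varepsilon))^{1-1/q}$, up to logarithms [5, 19]. Lowy [18] obtains the pure-DP analogue with Lipschitz extensions. These works bound the moments of $\sup_w\|\nabla\ell(w,z)\|$ and also control population risk. For smooth convex losses, Theorem 4.1 gives the empirical form of the approximate-DP term, with the moment unknown and evaluated only at the output. Non-convex losses under tail models are treated in [10, 23].

**Adaptive clipping.** Quantile-based thresholds have been analyzed for sums and means [15, 16], and Andrew et al. [3] track a quantile during training. Our self-consistent pairs are a smoothed form of the rest points of such a scheme.

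**First-order lower bounds.** For smooth Lipschitz losses, Arora et al. [4] obtain gradient norm about $\sqrt d/(n\varepsilon)$ in the convex case, and its $2/3$ power in the non-convex case. Their lower bound comes from mean estimation and does not distinguish the two cases. Linear dependence on $d$ is known for *global* non-convex minimization [11]. Such a bound does not exclude other, easily found stationary points.

**Sources of the techniques.** Folding long paths into Brouwer instances goes back to [14, 22]. Our angle-multiplying chain resembles Nesterov's Chebyshev–Rosenbrock functions [13], and its analysis is the shadowing argument for expanding maps. The random phase was suggested by homology covers of graphs [6]. We handle constraints with Robinson's normal map [21].

## 7 Conclusion

Without a tail model, the proportion of gradients that a private optimizer must give up is about $\sqrt d/(n\varepsilon)$ for smooth convex losses. In the range of Theorem 5.2, it is $\Theta(dJ/(n\varepsilon))$ for smooth non-convex losses. Both proportions are capped at a constant.

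Our hard losses have no useful uniform tail bound, so the optimal non-convex rate under such a bound is not determined here. Their records also have very long descriptions, and short records are known to permit dimension-free answers to bounded gradient queries [12]. Population guarantees and a practical version of Algorithm 1 are left open.

## REFERENCES

[1] M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

[2] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[3] G. Andrew, O. Thakkar, B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. *NeurIPS*, 2021.

[4] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

[5] H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. *NeurIPS*, 2024.

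[6] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *GAFA*, 2012.

[7] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[8] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

[9] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[10] R. Das, S. Kale, Z. Xu, T. Zhang, S. Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. *ICML*, 2023.

[11] A. Ganesh, A. Thakurta, J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. *COLT*, 2023.

[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On convex optimization with semi-sensitive features. *COLT*, 2024.

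[13] M. Gürbüzbalaban, M. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Analysis*, 2012.

[14] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[15] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. *NeurIPS*, 2021.

[16] M. Joseph, A. Kulesza. Privately clipping heavy-tailed data. arXiv:2610.36281, 2026.

[17] G. Kamath, X. Liu, H. Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. *ICML*, 2022.

[18] A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.

[19] A. Lowy, M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. *ALT*, 2023.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

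[21] S. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 1992.

[22] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[23] H. Sha, Y. Wu, Y. Liu, Y. Cao, Y. Liu, R. Liu, H. Chen. Tailor for tails: Differentially private stochastic optimization with heavy tails via discriminative clipping. Manuscript.

[24] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

## APPENDIX

## A Summary of Theoretical Results

Here $\varphi=\sqrt d/(n\varepsilon)$, and logarithms are omitted in the first three rows.

| Source | Loss | Gradient assumption | Guarantee |
|---|---|---|---|
| [23] | Smooth, non-convex | Known sub-Weibull noise at all iterates | Average of $\min\{\lVert\nabla L_S\rVert,\lVert\nabla L_S\rVert^2\}$ is $\varphi^{1/2}$ |
| [5] | Convex | Known $q$-th moment of the Lipschitz constant | Privacy term $\varphi^{1-1/q}$ in population risk |
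| [4] | Smooth, convex | Known uniform bound | Gradient norm $\varphi$ |
| Thm 4.1, §5.1 | Smooth, convex | Assumption 2.2 | $m=\tilde\Theta(\min\{n,\sqrt d/\varepsilon\})$ |
| Thms 4.2, 5.2 | Smooth, non-convex | Assumption 2.2 | $m=\Theta(\min\{n,dJ/\varepsilon\})$ in the range of Thm 5.2 |

## B Proof of Proposition 3.1

(1) Hölder's inequality gives $\operatorname{Top}_m(w)/n\le p^{1-1/q}G_q$.

(2) Let $E_i=\exp((\|g_i-\nabla L_S\|/K)^{1/\theta})\ge1$. Then
$$\|g_i\|\le\|\nabla L_S\|+K(\theta+\log E_i)^\theta.$$
The average of $E_i$ over any $m$ indices is at most $2/p$. The map $x\mapsto(\theta+\log x)^\theta$ is increasing and concave on $[1,\infty)$, so Jensen's inequality gives the claim. At interior points, $2p\|\nabla L_S\|\le\operatorname{res}(w)/2$.

(3) For $u\in W$ and $\nu\in N_W(w)$, convexity gives $L_S(w)-L_S(u)\le\langle\nabla L_S(w)+\nu,w-u\rangle$. □

## C Self-Consistent Clipping for Convex Losses

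### C.1 Theoretical Tools

**Lemma C.1.** *The function $\ell^c=\ell^c(\cdot,z)$ is convex, $c$-Lipschitz and $2\beta$-smooth. For $w\in W$ and $c\le c'$,*
$$\|\nabla\ell^c(w)-\nabla\ell^{c'}(w)\|^2\le c'^2-c^2.$$
*If $\|\nabla\ell(w)\|\le c$, then $\nabla\ell^c(w)=\nabla\ell(w)$. In every case, $\|\nabla\ell^c(w)-\nabla\ell(w)\|\le\|\nabla\ell(w)\|$.*

*Proof.* Let $f=\ell+\frac\beta2\operatorname{dist}(\cdot,W)^2$. It is convex and $2\beta$-smooth, grows quadratically, and has the same gradient as $\ell$ on $W$. By conjugate duality [8], $f^*$ is finite and $1/(2\beta)$-strongly convex, and
$$\ell^c(w)=\max_{\|v\|\le c}h(v),\qquad h(v)=\langle v,w\rangle-f^*(v).$$
This gives the first three properties, and $\nabla\ell^c(w)$ is the unique maximizer $v_c$. The unconstrained maximizer is $\nabla\ell(w)$, which proves the equality claim.

Suppose $v_{c'}\ne v_c$. Then $h(v_{c'})>h(v_c)$. By concavity, the open segment between these two points avoids the ball of radius $c$. Hence $\|v_c\|=c$ and $\langle v_c,v_{c'}-v_c\rangle\ge0$, so $\|v_{c'}-v_c\|^2\le c'^2-c^2$. For the last claim, take $c'=\|\nabla\ell(w)\|$ when this exceeds $c$. □

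**Lemma C.2.** *Change the data, threshold or anchors so that $\nabla F_j$ changes by at most $\eta$ everywhere on $W$. Then $b_j$ moves by at most $2\eta/\lambda_j$.*

*Proof.* Let $y,\tilde y$ minimize $F,\tilde F$ over $W$, where $F$ is $\lambda$-strongly convex. The two optimality conditions give
$$\lambda\|y-\tilde y\|^2\le\langle\nabla F(\tilde y)-\nabla F(y),\tilde y-y\rangle\le\langle\nabla F(\tilde y)-\nabla\tilde F(\tilde y),\tilde y-y\rangle.\tag{2}$$
So $y_j$ moves by at most $\eta/\lambda_j$. The function $F_J$ is convex and $2\lambda_J$-smooth, so $w\mapsto w-\nabla F_J(w)/(2\lambda_J)$ is nonexpansive. Thus $b_J$ moves by at most $\eta/\lambda_J+\eta/(2\lambda_J)$. □

Say that a chain has *slack* $s$ if $\|x_{j+1}-b_j\|\le s\kappa c/\lambda_j$ for $0\le j\le J$.

**Lemma C.3.** *Suppose a chain has slack $s$, and at most $m$ gradients have norm above $c$ at its endpoint $w$. Then*
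$$\operatorname{res}(w)\le(2J+3)s\kappa c+\frac\tau2+\frac1n\operatorname{Top}_m(w).$$

*Proof.* Put $a=s\kappa c$. Applying (2) to $F_j$ and $F_{j-1}$ gives
$$\|y_j-y_{j-1}\|\le\lambda_{j-1}\|x_j-y_{j-1}\|/\lambda_j\le a/\lambda_j.$$
Summing the geometric series yields $\|y_J-x_j\|\le2a/\lambda_{j-1}$ for $1\le j\le J$. Therefore
$$\|\nabla F_J(y_J)-\nabla L^c(y_J)\|\le\lambda_0D+2Ja=\tau/2+2Ja.$$

Optimality of $y_J$ means $\Pi_W(b_J)=y_J$. Let $\nu=2\lambda_J(x_{J+1}-w)\in N_W(w)$. Both $\Pi_W$ and $I-\Pi_W$ are nonexpansive, so
$$\|w-y_J\|\le a/\lambda_J,\qquad\|\nu+\nabla F_J(y_J)\|\le2a.$$
The first bound gives $\|\nabla L^c(w)-\nabla L^c(y_J)\|\le a$. Altogether,
$$\|\nabla L^c(w)+\nu\|\le(2J+3)a+\tau/2.$$
Finally, Lemma C.1 gives $\|\nabla L_S(w)-\nabla L^c(w)\|\le\operatorname{Top}_m(w)/n$. □

### C.2 Proof of Theorem 4.1

**Privacy.** Replacing a record changes $\nabla L^c$ by at most $2c/n$. By Lemma C.2, $b_j$ has sensitivity $4c/(n\lambda_j)$ given the earlier releases. Each count has sensitivity $1$. There are at most $R$ releases, and the rest is post-processing, so (F1) applies.

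Since $n\le2^J$, we have $B_0=O(J)$ and $R=O(J^2\log J)$. This bounds the number of programs and, through (1), gives the stated $m$.

**The good event.** Let $t=\sqrt{2\log(2R/\delta)}$. By a union bound, with probability at least $1-\delta$, every standard Gaussian vector used has norm at most $\sqrt d+t$, and every scalar has size at most $t$. We work on this event.

Each fresh anchor then satisfies the slack condition with $s=1$. Each count is accurate to within $\sigma t\le m/4$. Thus a high endpoint has at least $m/4$ gradients of norm above $c/2$, and a low endpoint has at most $3m/4$. Also $1/n\le\kappa\le1/(64(2J+3))$, because $m<n/2$.

**Steps 1 and 2.** If Step 1 produces an output, Lemma C.3 with $c=\tau$ proves the claim.

For the chain in Step 2, replacing $L^c$ by zero would make every target equal to $x_0$. That replacement changes gradients on $W$ by at most $\beta D$. By Lemma C.2, the targets lie within $2\beta D/\lambda_j\le\kappa c/\lambda_j$ of $x_0$, so the chain has slack $1$. No gradient at $x_0$ has norm above $c/2$.

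**Step 3.** After bisection, the thresholds $c$ of High and $c'$ of Low satisfy
$$0\le\log(c'/c)\le2J\cdot2^{-B_0}\le\frac1{8n^2(J+1)^2}.$$
Hence
$$\sqrt{c'^2-c^2}\le c'\sqrt{2\log(c'/c)}\le\frac{\kappa c'}{2(J+1)}.$$
By Lemmas C.1 and C.2, the overwrite adds at most $1/(J+1)$ to the slack of High. Its endpoint is unchanged, and at least $m/4$ gradients there have norm above $c'/3$. From now on, $c$ denotes the common threshold.

**Step 4.** We show by induction that, before stage $j$, the chains share $c,x_1,\dots,x_{j-1}$ and have slack $s_j=1+j/(J+1)$.

Their $j$-th anchors lie in one ball of radius $s_j\kappa c/\lambda_{j-1}$ about the shared target. So does every midpoint, and hence every completed chain has slack $s_j$. After $B$ halvings, the two anchors are within $4\kappa c2^{-B}/\lambda_{j-1}$ of each other.

The overwrite therefore changes each $\nabla F_i$, $i\ge j$, by at most $4\kappa c2^{-B}$. By Lemma C.2, the slack grows by at most $8\cdot2^{-B}\le1/(J+1)$. Neither endpoint changes. This completes the induction.

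**Step 5.** Both chains now have slack $2$ and differ only in the last anchor. Their endpoints are within $4\kappa c/\lambda_J$. Corresponding per-sample gradients thus differ by at most $2\kappa c\le c/12$.

So at the output $w$, at least $m/4$ gradients have norm above $c/3-c/12=c/4$. This gives $\operatorname{Top}_m(w)\ge mc/16$. By (1),
$$2(2J+3)\kappa c\le\frac{mc}{16n}\le\frac1n\operatorname{Top}_m(w).$$
Applying Lemma C.3 to Low proves the theorem. □

## D Proof of Theorem 4.2

Rescale so that $D=1$, and let $X$ be the Minkowski sum of $W$ and the closed unit ball. For $x\in X$ and $c\in[\tau,2\beta]$, put $w=\Pi_W(x)$ and
$$H=\sum_i\operatorname{clip}\Big(\frac{g_i(w)}c\Big)+n(x-w),\qquad N=\sum_i\min\Big\{1,\Big(\frac{2\|g_i(w)\|}c-1\Big)_+\Big\}.$$
The soft count $N$ lies between the number of gradients of norm above $c$ and the number above $c/2$. Define the score
$$\operatorname{err}(x,c)=\|H\|+(N-3m/4)_++\mathbf 1[c>\tau]\,(3m/4-N)_+.$$
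Its sensitivity is at most $3$.

**A zero exists.** The map
$$(x,c)\mapsto\big(x-H/n,\ \Pi_{[\tau,2\beta]}(c+N-3m/4)\big)$$
is continuous and sends $X\times[\tau,2\beta]$ into itself. By Brouwer's theorem it has a fixed point, where $H=0$. There $c\ne2\beta$, since $N=0$ at that threshold. So either $N=3m/4$, or $c=\tau$ and $N\le3m/4$. In both cases the score is zero.

**Discretization.** Take a $\tau/(\beta n)$-net of $X$ and the thresholds $\tau e^{i/n}\le2\beta$, $i=0,1,\dots$. There are at most $4^{J(d+1)}$ pairs.

Rounding $x$ changes $H$ and $N$ by at most $2$ each. Rounding $c$ downward changes them by at most $1$ and $2$, and cannot turn the indicator on. So some pair has score at most $7$. By (F2), for $m=\lceil C(dJ+\log(1/\gamma))/\varepsilon\rceil$, we privately obtain a pair of score at most $m/4$ with probability $1-\gamma$. Output its $w$.

**Accuracy.** Since $N\le m$, at most $m$ gradients are clipped. As $c(x-w)\in N_W(w)$,
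$$n\operatorname{res}(w)\le c\|H\|+\operatorname{Top}_m(w)\le cm/4+\operatorname{Top}_m(w).$$
If $c=\tau$, then $cm/4\le n\tau$. Otherwise $N\ge m/2$, so at least $m/2$ gradients have norm above $c/2$, and $cm/4\le\operatorname{Top}_m(w)$. The argument never used that the $g_i$ are gradients. □

## E Lower Bound for Vector Fields

Identify $\mathbb R^2$ with $\mathbb C$. In this appendix, $p$ denotes a point of the plane. Let $A=200$ and
$$s=\min\{n,\lfloor1/\varepsilon\rfloor\},\qquad r=\min\Big\{\Big\lceil\frac{k\log\Lambda}{3\log A}\Big\rceil,\Big\lfloor\frac ns\Big\rfloor\Big\}.$$
Then
$$rs\le n,\qquad A^{3r}\le A^3\Lambda^k,\qquad rs=\Omega\big(\min\{n,d\log\Lambda/\varepsilon\}\big).\tag{3}$$

### E.1 A Hidden Vortex in the Plane

Let $h=A^{-r}/4$. Assign to the words $a\in[A]^r$ distinct multiples $\iota_a\in[0,1/4)$ of $h$, and put $o_a=(\iota_a,\iota_a)$. Let $\chi(p)$ equal $1$ for $|p|\le1/2$ and $0$ for $|p|\ge3/4$, and be linear in $|p|$ in between.

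**Vortices.** Define
$$v_a(p)=\frac{p-\chi(p)o_a}{\max\{|p-\chi(p)o_a|,\,h/8\}}.$$
For every $o\in[0,1/4]^2$,
$$|p-\chi(p)o|\ge\min\{|p-o|,1/8\}.\tag{4}$$
Indeed, $\chi=1$ when $|p|\le1/2$, and otherwise the left side is at least $1/2-\sqrt2/4$.

Thus $|v_a(p)|=1$ whenever $|p-o_a|\ge h/8$. Also, $v_a$ is $O(1/h)$-Lipschitz and equals $p/|p|$ for $|p|\ge3/4$.

**Phases.** For $a\ne b$, let $P_{ab}$ be the path running vertically from $o_a$ to $(\iota_a,\iota_b)$, and then horizontally to $o_b$. For $p\notin P_{ab}$, let $\alpha_{ab}(p)$ be the total change in $\arg(p-\chi(p)o)$ as $o$ traverses this path.

By (4), this is well defined and continuous. Each of the two segments contributes at most $\pi$ in absolute value. Locally, $\alpha_{ab}$ is a branch of
$$\arg(p-\chi o_b)-\arg(p-\chi o_a),$$
so its local Lipschitz constant is $O(1/\min\{\operatorname{dist}(p,P_{ab}),1/8\})$. Consequently,
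$$\phi_{ab}(p)=\alpha_{ab}(p)\min\{1,8\operatorname{dist}(p,P_{ab})/h\},$$
extended by zero on $P_{ab}$, is $O(1/h)$-Lipschitz on the plane. It vanishes for $|p|\ge3/4$, and
$$v_b(p)=e^{\mathrm i\phi_{ab}(p)}v_a(p)\qquad\text{whenever }\operatorname{dist}(p,P_{ab})\ge h/8.\tag{5}$$

**Masks.** For $j\in[r]$ and $q\in[A]$, let $X_{j,q}$ be the union of the lines $\operatorname{Re}p=\iota_a$ and $\operatorname{Im}p=\iota_a$ over all words $a$ with $a_j=q$. Put
$$\mu_{j,q}(p)=\min\{1,(8\operatorname{dist}(p,X_{j,q})/h-1)_+\}.$$
This vanishes within distance $h/8$ of $X_{j,q}$ and equals $1$ from distance $h/4$ on. Each coordinate of $p$ is within $h/4$ of at most one $\iota_a$. Hence
$$\#\{q:\mu_{j,q}(p)<1\}\le2\qquad\text{for all }j\text{ and }p.\tag{6}$$

**The random fields.** Draw $x\in[A]^r$ uniformly. For each ordered pair $a\ne b$, independently draw $U_{ab}\in[A]$ uniformly. Group $j$ receives the planar field
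$$u_j^{x,U}=\mu_{j,x_j}\cdot\exp\Big(\mathrm i\sum_{a\ne b}U_{ab}\phi_{ab}\Big)\cdot v_x.$$
Its modulus is at most $1$. Its Lipschitz constant is $O(A^{2r}/h)$. By (3), this is at most $C_1\Lambda^k$ for an absolute constant $C_1\ge2$.

Call group $j$ *masked at $p$* if $\mu_{j,x_j}(p)<1$.

**Lemma E.1 (Hiding).** *If $x$ and $x'$ agree outside position $j$, then the laws over $U$ of $(u_l^{x,U})_{l\ne j}$ and $(u_l^{x',U})_{l\ne j}$ are within total variation distance $1/A$.*

*Proof.* Assume $x\ne x'$, and let $U^+$ be $U$ with $U_{xx'}$ increased by one. For $l\ne j$, we have $x_l=x'_l$, so $P_{xx'}\subset X_{l,x_l}$. The mask of group $l$ therefore vanishes wherever (5) does not apply. Hence
$$u_l^{x',U}=u_l^{x,U^+}$$
as functions on the whole plane. The laws of $U$ and $U^+$ are at distance $1/A$. □

**Lemma E.2 (Revealing).** *If at most $r/2$ groups are masked at $p$, then $\bar u=\frac1r\sum_ju_j^{x,U}$ satisfies $|\bar u(p)|\ge1/2$. If also $|p|\ge3/4$, then $\bar u(p)$ is a positive multiple of $p$.*

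*Proof.* The point $o_x$ lies in every $X_{j,x_j}$, and some group is unmasked at $p$. So $|p-o_x|\ge h/4$ and $|v_x(p)|=1$. The fields share this unit vector and the same phase, and their masks average at least $1/2$. For $|p|\ge3/4$, the phase vanishes and $v_x(p)=p/|p|$. □

### E.2 Folding the Plane into $\mathbb R^d$

For real $t$, define
$$\Gamma_0(t)=(t,e^{\mathrm i\Lambda t},e^{\mathrm i\Lambda^2t},\dots,e^{\mathrm i\Lambda^kt}).$$
Let $\Gamma(p)=(\Gamma_0(\operatorname{Re}p),\Gamma_0(\operatorname{Im}p))\in\mathbb R^d$. We claim that
$$\|\Gamma(p)-\Gamma(p')\|\ge\frac{\min\{1,\Lambda^k|p-p'|\}}{3\Lambda}.\tag{7}$$

To see this, take the coordinate in which $p$ and $p'$ differ most, and call the difference $\Delta\ge|p-p'|/\sqrt2$. If $\Delta\ge1/\Lambda$, the real entry of $\Gamma_0$ suffices. Otherwise, let $l\le k$ be largest with $\Lambda^l\Delta\le1$. The $l$-th complex entries differ by at least
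$$\Lambda^l\Delta/2\ge\tfrac12\min\{1/\Lambda,\Lambda^k\Delta\},$$
which proves (7).

By (7), each of our planar fields $u$ is a $3C_1\Lambda$-Lipschitz function of $\Gamma(p)$. Kirszbraun's extension theorem, followed by projection onto the unit disc, gives a $3C_1\Lambda$-Lipschitz map $f_u:\mathbb R^d\to\mathbb C$ with $|f_u|\le1$ and $f_u\circ\Gamma=u$. Fix one such map for each function $u$. It depends on $u$ alone, and not on how $u$ was generated.

Write $w=(t^1,\zeta^1,t^2,\zeta^2)$ with $\zeta^1,\zeta^2\in\mathbb C^k$, and put $p=t^1+\mathrm it^2$. The domain $W$ requires $p$ and all entries of $\zeta^1,\zeta^2$ to lie in the unit disc.

For a complex entry, set $\hat\zeta=\zeta/\max\{|\zeta|,1/2\}$. Let $\hat w$ be $w$ with every $\zeta$ entry normalized in this way. For each half $(t,\zeta)$ of $w$, define the defects
$$y_1=\zeta_1-e^{\mathrm i\Lambda t},\qquad y_l=\zeta_l-\hat\zeta_{l-1}^{\,\Lambda}\quad(2\le l\le k).$$
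Collect them in $y(w)\in\mathbb C^{2k}$.

The *lifted field* $g[u]$ has component $f_u(\hat w)$ in the $p$ block and $\operatorname{clip}(y(w))$ in the $\zeta$ blocks. It has norm at most $2$ and is $O(\Lambda)$-Lipschitz.

**Lemma E.3 (Decoding).** *There is a data-independent map $w\mapsto p^*(w)$ such that, whenever $\|y(w)\|\le1/2$,*
$$\|\hat w-\Gamma(p^*(w))\|\le4\|y(w)\|/\Lambda.$$

*Proof.* Consider one half $(t,\zeta)$. By induction on $l$, we have $|\zeta_l|\ge1/2$ and $\hat\zeta_l=e^{\mathrm i\vartheta_l}$, where
$$\vartheta_0=t,\qquad\vartheta_l=\Lambda\vartheta_{l-1}+e_l,\qquad|e_l|\le\arcsin|y_l|\le2|y_l|.$$
Put $t^*=\vartheta_k/\Lambda^k$. For $0\le l\le k$,
$$\Lambda^lt^*-\vartheta_l=\sum_{j>l}\Lambda^{l-j}e_j.$$
By the triangle inequality, this sequence has Euclidean norm at most $\|e\|\sum_{j\ge1}\Lambda^{-j}\le2\|e\|/\Lambda$.

Form $p^*$ from the two values of $t^*$, and add the squared errors of the two halves. When $\|y(w)\|>1/2$, set $p^*=0$. □

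**Lemma E.4.** *Let $c_1=1/(48C_1)$. If at most $r/2$ groups are masked at $p^*(w)$, then the field $\frac1r\sum_jg[u_j^{x,U}]$ has residual at least $c_1$ at $w$.*

*Proof.* The normal cone of $W$ is the product of the normal cones of the discs.

If $|\zeta_l|=1$, then $\langle y_l,\zeta_l\rangle\ge0$, because the term subtracted in $y_l$ has modulus at most $1$. So normal vectors cannot shorten the $\zeta$ blocks, and the residual is at least $\min\{1,\|y\|\}$. We may therefore assume $\|y\|<c_1$.

By Lemma E.3, the $p$ block of the averaged field is within $12C_1\|y\|\le1/4$ of $\bar u(p^*)$. By Lemma E.2, $|\bar u(p^*)|\ge1/2$. If $|p|<1$, the residual is thus at least $1/4$.

If $|p|=1$, then $|p^*-p|\le1/4$, so $\bar u(p^*)$ is a positive multiple of $p^*$. It has positive inner product with the outward normal $p$. Hence $|\bar u(p^*)+\lambda p|\ge1/2$ for all $\lambda\ge0$, and the residual is again at least $1/4$. □

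### E.3 Proof of Theorem 5.1

Let $S$ contain $s$ copies of $g[u_j^{x,U}]$ for each $j\in[r]$, and $n-rs$ zero fields. A record is the field itself and carries no other information. Let $S^{-j}$ be $S$ with group $j$ replaced by zero fields.

Obtain $x'$ from $x$ by independently redrawing $x_j$. The dataset $S^{-j}$ built from $(x',U)$ is independent of $x_j$. By (6), the output $w$ on that dataset satisfies $\mu_{j,x_j}(p^*(w))<1$ with probability at most $2/A$.

Apply Lemma E.1 conditionally on $(x,x')$. It shows that the same event has probability at most $3/A$ on the dataset $S^{-j}$ built from $(x,U)$. By (F3), its probability on $S$ is at most
$$3e/A+es\delta\le3e/200+e/400<1/20.$$

By Markov's inequality, with probability at least $9/10$, at most $r/2$ groups are masked at $p^*(w)$. The mean field of $S$ is $rs/n$ times the field in Lemma E.4, and $N_W(w)$ is a cone. Hence
$$\operatorname{res}(w)\ge c_1rs/n.\tag{8}$$
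Together with (3), this proves the theorem. □

## F Lower Bound for Non-convex Losses

Let $k=\lfloor(d-2)/4\rfloor$ and $\Lambda=\lfloor\sqrt{\beta D/\tau}\rfloor$. Use the construction of Appendix E, with any spare coordinates fixed to zero in $W$ and ignored by the fields. Write $g^{(j)}$ for the lifted field of group $j$.

**The losses.** Put $b=1/(100ndT)$ and $\eta=c_2/(\Lambda\sqrt d)$, with $c_2$ sufficiently small. Choose a $C^2$ function $\omega:\mathbb R\to[0,1]$ that vanishes outside $(-1/2,1/2)$, equals $1$ on $[-1/2+b,1/2-b]$, and satisfies $|\omega'|\le C/b$ and $|\omega''|\le C/b^2$.

Give group $j$ an independent uniform shift $\xi_j\in[0,\eta)^d$ and the loss
$$\ell_j(w)=\sum_{o\in\xi_j+\eta\mathbb Z^d}\langle g^{(j)}(o),w-o\rangle\prod_{l=1}^d\omega\Big(\frac{w_l-o_l}\eta\Big).$$
The summands are supported on cubes with disjoint interiors. The dataset contains $s$ copies of each $\ell_j$, and zero losses otherwise.

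Call the complement of the inner cubes $o+\eta[-1/2+b,1/2-b]^d$ the *walls* of group $j$. Off these walls, $\nabla\ell_j(w)=g^{(j)}(o)$ for the nearest grid point $o$. Therefore
$$\|\nabla\ell_j(w)\|\le2,\qquad\|\nabla\ell_j(w)-g^{(j)}(w)\|\le C\Lambda\eta\sqrt d\le c_1/2.\tag{9}$$

**Private algorithms miss the walls.** A fixed point lies in the walls of group $j$ with probability at most $2bd$ over $\xi_j$. The dataset $S^{-j}$ is independent of $\xi_j$. By (F3) and a union bound over groups, the probability that some released point lies in some wall is at most
$$r(2ebdT+es\delta)\le2e/100+e/400<1/10.$$

**The residual.** The losses in $S^{-j}$ are determined by the other groups' planar fields and their independent shifts. The argument of Appendix E.3 therefore applies unchanged. With probability at least $9/10$, the underlying fields satisfy (8) at $w_T$.

Combine this with (9). With probability at least $4/5$, every gradient at every released point has norm at most $2$, and the losses satisfy
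$$\operatorname{res}(w_T)\ge\frac{c_1rs}{2n}\ge\frac{c_1rs}{4n}+\tau_0,\qquad\tau_0=\frac{c_1}{4n}.\tag{10}$$

**Precision.** On each cube, the linear factor has size $O(\eta\sqrt d)$ and gradient norm at most $2$. The cutoff has gradient norm $O(\sqrt d/(b\eta))$ and Hessian norm $O(d/(b\eta)^2)$. Hence
$$\|\nabla\ell_j\|=O(d/b),\qquad\|\nabla^2\ell_j\|=O\big(d^{3/2}/(b^2\eta)\big).$$
So Assumption 2.2 holds with $D_0=2\sqrt d$ and $\beta_0=C\Lambda d^2(ndT)^2$. For an absolute constant $C_2$,
$$\beta_0D_0/\tau_0\le C_2\Lambda(ndT)^5\le\beta D/\tau.$$
The last step uses the hypothesis $\beta D/\tau\ge C(ndT)^{10}$ with $C\ge C_2^2$.

Dilate space by $D/D_0$, and scale the losses so that gradients are multiplied by $\tau/\tau_0$. Assumption 2.2 then holds with the prescribed $\beta$ and $D$. Put $G=2\tau/\tau_0$. Since $k=\Theta(d)$ and $\log\Lambda=\Theta(J)$, equations (3) and (10) give the stated residual bound.

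Finally, on the same event, $\operatorname{Top}_m(w_T)\le mG$. So $(m,\tau)$-stationarity of $w_T$ forces $m\ge(c_0/2)\min\{n,dJ/\varepsilon\}$. □
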